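# No oracle algorithm converges on all convex problems with linear coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Augmented Lagrangian, penalty and splitting methods minimize a smooth convex function $f$ over the intersection of a compact convex set $X$ with an affine set $H=\{x: Ax=b\}$ by treating the two sets separately. Without a constraint qualification or a similar assumption, their theory guarantees at best that the limit points of the iterates are solutions. We show that this limitation is intrinsic. We fix $f$, $A$ and $b$, and consider all randomized algorithms that learn $X$ through oracles which include projections, exact strictly convex or augmented Lagrangian subproblems, and derivatives of a defining function. One of these algorithms converges almost surely to a solution for every $X$ meeting $H$ if and only if $A=0$, or $\dim H\le 2$, or every nondegenerate segment of $H$ on which $f$ is constant consists of minimizers of $f$ over $H$. In all other cases, every algorithm that always approaches the solution set accumulates at all points of a segment, for some $X$ with $C^\infty$ boundary. If moreover $f$ is linear or quadratic, no algorithm can guarantee convergence to a solution with any fixed positive probability. Four variables and one coupling constraint suffice. An analogous classification holds for simple bilevel problems.

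**Keywords** Convex optimization · Lagrangian methods · Convergence of iterates · Oracle lower bounds · Bilevel optimization

## 1 Introduction

Decomposition methods for convex problems with linear coupling constraints move these constraints into the objective function and then work on the remaining set $X$, for instance by projecting onto it. Colombo and Sagratella [11] studied an augmented Lagrangian method of this kind that takes one gradient projection step per iteration. They assume that the problem is convex, smooth, compact and feasible, and they assume no constraint qualification. Their theorem states that every limit point of the iterates is a solution or an approximate solution. It is natural to ask whether, under the same assumptions, a better method would produce a sequence that converges to a solution.

The answer is yes when a Lagrange multiplier exists, for example by primal-dual splitting [12]. Without multipliers, the available results concern limit points, objective values or residuals, see [18] for the primal-dual hybrid gradient method and [21] for Douglas-Rachford splitting and ADMM. The situation is the same in simple bilevel optimization. There, the distance to the solution set tends to zero under mild assumptions [10,22], while convergence of the sequence is proved under additional growth or summability conditions [1,9,10].

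Counterexamples to convergence are known for particular paths and methods [6,7,13,23]. Each leaves open that a different method, parameter rule or averaging scheme would converge. It is also known that zero-respecting first-order methods cannot guarantee a given accuracy in the optimal value of a simple bilevel problem within a prescribed number of steps [25]. This excludes uniform rates, but it does not exclude convergence.

We determine exactly when a convergent method exists, for every objective function and every system of coupling constraints. The set $X$ is accessed through oracles, and computation and memory are unlimited. Apart from three explicit cases, no method converges for every $X$ (Theorem 1). In fact, a method that always approaches the solution set must sometimes accumulate at all points of a segment (Theorem 2). For linear and quadratic objectives outside the three cases, randomization cannot guarantee any fixed positive probability of convergence (Theorem 3). To our knowledge, these are the first results that rule out convergence of the iterates for all oracle methods on a class of smooth convex problems that have solutions and no duality gap.

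The proofs borrow from several sources. We hide affine pieces below other pieces, as in the resisting oracles of [19]. We smooth an infinite maximum with Kuiper's norm on $c_0$, see [8]. Obstructions to computing in a single limit appear in the theory of ill-posed problems [24], in identification in the limit [14,20] and in the solvability complexity index [3]. The new ingredient is a family of smooth convex sets on which such an obstruction survives exact subproblem solutions and randomization.

Section 2 presents the problem and the class of algorithms, and Section 3 states the main results. In Section 4 we construct the hard instances, and in Section 5 we prove the theorems. Section 6 shows that the guarantee which remains possible is attained by a distributed single-step method. Conclusions are in Section 7, and Appendix A treats bilevel problems.

## 2 Motivation

We consider the problem

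$$
\begin{aligned}
\text{minimize}\quad & f(x)\\
\text{s.t.}\quad & h(x)\triangleq Ax-b=0,\\
& x\in X,
\end{aligned}\tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient ($L>0$), $A\in\mathbb R^{m\times n}$, and $H\triangleq\{x:h(x)=0\}$ is nonempty. We regard $(f,A,b)$ as fixed.

An *instance* is a compact convex set $X$ such that $S\triangleq X\cap H\neq\emptyset$. We denote its optimal value by $f^\star$ and its solution set by $S^\star$. A *smooth instance* is one given as $X=\{x:G(x)\le0\}$, where $G$ is convex, of class $C^\infty$, and negative somewhere. In distributed applications $X$ is a product of $N$ blocks. We do not prescribe the blocks, so $N=1$ is allowed.

We write $\mathscr P_X$ for the projection onto $X$, and

$$
\mathscr L_\rho(x,\mu)\triangleq f(x)+\mu^Th(x)+\frac\rho2\|h(x)\|^2
$$

for the augmented Lagrangian. Compactness gives $S^\star\ne\emptyset$ and a zero duality gap. However, a *multiplier*, that is, a vector $\mu$ with $f+\mu^Th\ge f^\star$ on $X$, need not exist.

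*Example 1* Let $x=(s,w,u)$, $f(x)=-w$ and $h(x)=u$. Let $X$ be the closed convex hull of the points

$$
v^j=\big((-1)^j,\,2^{-j},\,4^{-j}\big),\qquad j\ge0 .
$$

Then $S^\star=[-1,1]\times\{(0,0)\}$, and there is no multiplier. For $\rho_j=8^j/2$, the function $-w+\rho_ju^2/2$ is minimized over $\{u\ge w^2\}\supset X$ exactly when $(w,u)=(2^{-j},4^{-j})$. The only such point of $X$ is $v^j$. Hence the minimizers of $\mathscr L_{\rho_j}(\cdot,0)$ over $X$ approach $S^\star$ and do not converge. □

Example 1 concerns a single method. Indeed, Theorem 1 will show that for this $f$ and this $h$ some other method converges on every instance. To identify what is truly impossible, we need a broad class of methods.

An *algorithm* knows $f$, $A$ and $b$ completely, and it may use a random seed. At iteration $k$ it asks one query, which may depend on the seed and on all previous answers. It then outputs an arbitrary point $x^k\in\mathbb R^n$. The following queries are allowed.

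- **(Q1)** The algorithm submits a convex function $\varphi:\mathbb R^n\to\mathbb R$ and receives the set of its minimizers over $X$. The function must be strictly convex, or of the form $f+\chi\circ h$ with $\chi:\mathbb R^m\to\mathbb R$ convex, or linear and nonconstant on $H$.
- **(Q2)** The algorithm submits $\eta>0$ and receives the whole set $\{x\in X:\|h(x)\|\ge\eta\}$.
- **(Q3)** For a smooth instance, the algorithm submits a point and receives the value and all derivatives of $G$ there.

For randomized algorithms we assume that the iterates are jointly measurable in the seed and the instance. Methods with several queries per iteration are included, because repeating an iterate changes neither convergence nor limit points.

Query (Q1) covers projections, proximal steps, and exact minimization of Lagrangians, augmented Lagrangians and nonsmooth penalty functions. Some restriction on $\varphi$ is necessary. For $\varphi=\|h\|^2$ the answer would be $S$ itself, and nothing would remain to be learned.

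We call an algorithm *convergent* on an instance if $\{x^k\}$ converges almost surely to a point of $S^\star$. We call it *consistent* on an instance if $\operatorname{dist}(x^k,S^\star)\to0$ almost surely.

## 3 When a convergent algorithm exists

A *flat segment* is a nondegenerate segment of $H$ on which $f$ is constant and strictly larger than $\inf_Hf$. We say that $(f,A,b)$ is *critical* if

$$
A\ne0,\qquad \dim H\ge3,\qquad H\text{ contains a flat segment}.
$$

**Theorem 1** *The following statements are equivalent.*

1. *Some deterministic algorithm that asks only for projections onto $X$ is convergent on every instance.*
2. *Some randomized algorithm using (Q1)–(Q3) is convergent on every smooth instance.*
3. *The triple $(f,A,b)$ is not critical.*

The next theorem describes the failure for algorithms that satisfy the usual guarantee on limit points.

**Theorem 2** *Let $(f,A,b)$ be critical. Consider countably many algorithms, each consistent on every smooth instance. Then there is one smooth instance such that $S^\star$ is a nondegenerate segment and, for each of these algorithms, the set of limit points of $\{x^k\}$ is almost surely all of $S^\star$.*

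Under an additional assumption on $f$, even a small probability of success cannot be guaranteed.

**Theorem 3** *Let $(f,A,b)$ be critical, and suppose that some nonzero $e\in\ker A$ satisfies*

$$
f(x+te)=f(x)\qquad\forall x\in H,\ t\in\mathbb R. \tag{2}
$$

*Then, for every algorithm and every $\varepsilon>0$, there is a smooth instance on which $\{x^k\}$ converges to a solution with probability less than $\varepsilon$.*

The proofs are given in Section 5. We first note three consequences.

(i) Condition (2) holds for every critical triple with $f(x)=\frac12x^TQx+c^Tx$. Indeed, the direction $e$ of a flat segment satisfies $e^TQe=0$. Hence $Qe=0$, and then $c^Te=0$.

(ii) The three theorems apply to the problem of minimizing $-x_2$ subject to $x_4=0$ and $x\in X\subset\mathbb R^4$.

(iii) On this problem, the class of algorithms contains the classical, safeguarded and linearized augmented Lagrangian methods, penalty methods and the primal-dual hybrid gradient method. It also contains Douglas-Rachford splitting and ADMM applied to the pair $X$, $H$. Each of them fails to converge to a solution on some smooth instance. This remains true for any rule that uses the past answers to adapt parameters, restart, regularize or average.

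## 4 Technical results

In Propositions 1–3 the triple $(f,A,b)$ is critical. We construct instances whose feasible set lies in a hidden plane through a flat segment. Part of this set can be cut off after any finite number of queries, without changing the answers already given.

**Coordinates.** Let $\bar x$ be the midpoint of a flat segment and let $e_1$ be its unit direction. Then $\nabla f(\bar x)^Te_1=0$. Every point of the segment therefore minimizes the convex function $x\mapsto f(x)-\nabla f(\bar x)^Tx$, so $\nabla f=\nabla f(\bar x)$ on the segment.

Since $\bar x$ does not minimize $f$ over $H$, the projection of $\nabla f(\bar x)$ onto $\ker A$ is $-c_0e_2$, with $c_0>0$ and $e_2$ a unit vector orthogonal to $e_1$. Choose a unit vector $e_3\in\ker A$ orthogonal to $e_1,e_2$, and a unit vector $e_4\perp\ker A$. Complete these vectors to an orthonormal basis. For a scale $r>0$, define coordinates $(s,w,z,u,y)$ by

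$$
x=\bar x+r\Big(se_1+we_2+ze_3+ue_4+\sum_{i=1}^{n-4}y_ie_{4+i}\Big).
$$

Then $\{u=0,\ y=0\}\subseteq H\subseteq\{u=0\}$.

Put $B\triangleq[-1,1]\times[0,1]$ and $K_0\triangleq[-1,1]\times\{0\}$. For $\zeta\in[0,1)$, let $\iota_\zeta(s,w)$ be the point with coordinates $(s,w,\zeta w,0,0)$, and let

$$
F_\zeta(s,w)\triangleq f(\iota_\zeta(s,w))-f(\bar x).
$$

The segment $\Gamma\triangleq\iota_\zeta(K_0)$ does not depend on $\zeta$. Fix $r$ so small that $\Gamma$ lies in the flat segment and $2Lr<c_0$. Convexity and Lipschitz continuity of $\nabla f$ give, on $B$,

$$
-rc_0w\le F_\zeta(s,w)\le-rc_0w+Lr^2w^2,\qquad \partial_wF_\zeta(s,w)<0. \tag{3}
$$

In particular, no point of $\iota_\zeta(B)$ minimizes $f$ over $H$.

**Parameters.** A *cut* is an affine function of $(s,w)$ that is strictly negative on $K_0$ and has rational coefficients in $[-1,1]$. Let $\Omega$ be the set of sequences $\omega=(\omega_1,\omega_2,\dots)$ of cuts, with the product of the discrete topologies. This space is completely metrizable. Define

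$$
P_\omega\triangleq\{(s,w)\in B:\ \omega_j(s,w)\le0\ \ \forall j\}\supseteq K_0 .
$$

Let $\zeta_j\triangleq2^{-j}\lfloor2^j\zeta\rfloor$. To each pair $(\omega,\zeta)$ we associate affine functions on $\mathbb R^n$, called *pieces*. The pieces of generation $0$ are

$$
\pm s-1,\qquad w-1,\qquad u-1,\qquad \pm y_i\quad(1\le i\le n-4).
$$

The pieces of generation $j\ge1$ are

$$
2^{-j}\omega_j(s,w),\qquad 2^{-j}(\zeta_jw-z),\qquad 2^{-j}\big(z-(\zeta_j+2^{-j})w\big). \tag{4}
$$

Two pairs $(\omega,\zeta)$ and $(\omega',\zeta')$ *agree up to $j$* if $\omega_i=\omega_i'$ for $i\le j$ and $\zeta_j=\zeta'_j$. They then have the same pieces in generations $0,\dots,j$. Objects associated with $(\omega',\zeta')$ carry a prime.

**Instances.** Let $\theta(t)=0$ for $t\le0$, and let $\theta(t)=\int_0^t(t-\tau)e^{-1/\tau}d\tau$ for $t>0$. This function is convex and $C^\infty$, and all its derivatives vanish at $0$. It is strictly increasing and superlinear on $[0,\infty)$. Put $\Phi(t)\triangleq\theta(2t-1)/\theta(1)$, so that $\Phi$ vanishes on $(-\infty,\frac12]$ and $\Phi(1)=1$. Summing over all pieces $\ell$, define

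$$
E(x,t)\triangleq\sum_\ell\Phi\big(\ell(x)/t\big),\qquad p(x)\triangleq\inf\{t>0:E(x,t)\le1\},
$$

$$
G(x)\triangleq\theta(p(x))-u,\qquad X\triangleq\{x:G(x)\le0\}.
$$

**Proposition 1** *For every $(\omega,\zeta)$ the following statements hold.*

1. *We have $p(x)=0$ if and only if $(s,w)\in P_\omega$, $z=\zeta w$, $u\le1$ and $y=0$.*
2. *The function $\theta\circ p$ is convex and $C^\infty$, and all its derivatives vanish where $p=0$.*
3. *The set $X$ is a smooth instance. It lies in $\{u\ge0\}$ and in a ball independent of $(\omega,\zeta)$. Moreover, $S=X\cap\{u=0\}=\iota_\zeta(P_\omega)\supseteq\Gamma$.*
4. *For every ball and every $t_0>0$ there is $j$ such that agreement up to $j$ implies $\max\{p,t_0\}=\max\{p',t_0\}$ on that ball. For every $\eta>0$ there is $j$ such that agreement up to $j$ implies $X\cap\{u\ge\eta\}=X'\cap\{u\ge\eta\}$.*

**Proof** On a fixed ball, the pieces of generation $j$ are $O(2^{-j})$, uniformly in $(\omega,\zeta)$. Thus the sum defining $E$ is locally finite for $t>0$. The function $E$ is smooth and nonincreasing in $t$. With $M(x)\triangleq\max\{0,\sup_\ell\ell(x)\}$, the properties of $\Phi$ give

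$$
M\le p\le2M. \tag{5}
$$

*Part 1.* By (5), $p(x)=0$ exactly when all pieces are nonpositive at $x$. Adding the last two pieces in (4) then gives $w\ge0$, and letting $j\to\infty$ gives $z=\zeta w$. The remaining conditions and the converse follow from the list of pieces.

*Part 2.* The set $\{(x,t):t>0,\ \sum_\ell t\,\Phi(\ell(x)/t)\le t\}$ is convex, since perspectives of convex functions are convex. Hence $p$ is convex. It is finite by (5), and therefore continuous. It follows that $\theta\circ p$ is convex.

If $t=p(x)>0$, then $E(x,t)=1$. Since $a\Phi'(a)\ge\Phi(a)$ for all $a$,

$$
-t\,\partial_tE(x,t)=\sum_\ell\frac{\ell(x)}t\,\Phi'\Big(\frac{\ell(x)}t\Big)\ge1 .
$$

By the implicit function theorem, $p$ is $C^\infty$ on $\{p>0\}$.

Now let $x$ range over a ball, with $0<t=p(x)\le1$. Only $O(1+|\log t|)$ pieces satisfy $\ell(x)/t\ge\frac12$, and all of them satisfy $\ell(x)/t\le1$. Each partial derivative of $E$ at $(x,t)$ is therefore bounded by a constant times a power of $1/t$. By implicit differentiation and the bound $|\partial_tE|\ge1/t$, the same holds for each derivative of $p$. All derivatives of $\theta$ tend to zero faster than any power of $t$. Hence every derivative of $\theta\circ p$ on $\{p>0\}$ tends to zero as $p(x)\to0$ within the ball.

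Let $Z=\{p=0\}$. Suppose that a continuous function vanishes on $Z$, is $C^1$ outside $Z$, and has a gradient that tends to zero at $Z$. Then it is $C^1$, with zero gradient on $Z$. To see this, join a point of $Z$ to a nearby point outside $Z$, and apply the mean value theorem from the last point of $Z$ on that segment. Applying this fact successively to $\theta\circ p$ and its derivatives proves part 2.

*Part 3.* We have $G=-\frac12$ at the point with coordinates $(0,0,0,\frac12,0)$. On $X$ we have $0\le\theta(u-1)\le\theta(p)\le u$. Superlinearity of $\theta$ bounds $u$, and hence $p$, uniformly in $(\omega,\zeta)$. By (5), all pieces are uniformly bounded above on $X$. Those of generations $0$ and $1$ then bound $s$, $w$, $z$ and $y$. A point with $u=0$ belongs to $X$ exactly when $p=0$, so the formula for $S$ follows from part 1.

*Part 4.* We have $\max\{p(x),t_0\}=\inf\{t\ge t_0:E(x,t)\le1\}$. On a given ball, pieces of sufficiently high generation are below $t_0/2$, so they do not affect this expression. For the second assertion, take a ball that contains all the instances and choose $t_0>0$ with $\theta(t_0)=\eta$. When $u\ge\eta$, the inequality $\theta(p)\le u$ is equivalent to $\theta(\max\{p,t_0\})\le u$. □

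The next result shows that a query sees only finitely many generations, unless it guesses $\zeta$ exactly.

**Proposition 2** *To each query one can assign at most one exceptional number, depending on the query alone, with the following property. For every $\omega$ and every nonexceptional $\zeta$, there is $j$ such that all pairs agreeing with $(\omega,\zeta)$ up to $j$ give the same answer.*

**Proof** Consider (Q1), and let $Y$ be the set of minimizers of $\varphi$ over $X$.

Suppose first that $Y\cap S=\emptyset$. By compactness, $u\ge2\eta$ on $Y$ for some $\eta>0$. By Proposition 1, agreement up to a large $j$ implies that $X$ and $X'$ coincide in $\{u\ge\eta\}$. The points of $Y$ are then local, and hence global, minimizers over $X'$. Thus the set $Y'$ of minimizers over $X'$ satisfies $Y'\cap\{u\ge\eta\}=Y$. Since $Y'$ is convex and contains no point with $u=\eta$, we have $Y'=Y$.

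Suppose next that $x\in Y\cap S$. By Proposition 1, $\nabla G(x)=-e_4/r$. The optimality condition shows that $\partial\varphi(x)$ contains a nonnegative multiple of $e_4$. Hence $x$ minimizes $\varphi$ over the half-space $\{u\ge0\}$, which contains $H$ and all our instances.

This is impossible if $\varphi$ is linear and nonconstant on $H$. It is also impossible if $\varphi=f+\chi\circ h$, since no point of $S$ minimizes $f$ over $H$. Therefore $\varphi$ is strictly convex, and $x$ is its unique minimizer over the half-space. In particular, $x$ is determined by the query alone. If its coordinate $w$ is zero, then $x\in\Gamma$, and the answer is $\{x\}$ for every pair. Otherwise $\zeta=z/w$, and we declare this ratio exceptional.

Consider (Q2). On every instance of the family, $\theta(|y_i|)\le u$ and $\|h(x)\|\le r\|A\|(u+\|y\|)$. Thus $\|h(x)\|\ge\eta$ implies $u\ge\eta'$, for some $\eta'>0$ independent of the instance. Part 4 of Proposition 1 applies, and no exceptional number is needed.

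Consider (Q3) at a point $x$. If $p(x)>0$, then agreement up to a large $j$ gives $p=p'$ near $x$. If $p(x)=0$ and $w=0$, then $p'(x)=0$ for every pair, so the value and derivatives of $G'$ at $x$ are those of $-u$. If $p(x)=0$ and $w\ne0$, then $\zeta=z/w$, and we declare this ratio exceptional. □

From now on $\zeta$ is uniformly distributed on $[0,1)$ and independent of the seed. The symbols $\mathbb P$ and $\mathbb E$ refer to both sources of randomness. For a given algorithm, $x^k(\omega)$ denotes its random $k$th iterate on the instance $(\omega,\zeta)$.

**Proposition 3** *If $\omega^i\to\omega$ in $\Omega$, then almost surely, for each $k$, we have $x^k(\omega^i)=x^k(\omega)$ for all sufficiently large $i$.*

**Proof** Fix $\omega$ and the seed. We claim that for each $k$ there is a countable set $N_k$ with the following property: if $\zeta\notin N_k$, then for some $j$ the first $k$ answers are the same for all pairs that agree with $(\omega,\zeta)$ up to $j$.

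The claim is trivial for $k=0$. Assume it for $k$. If $\zeta\notin N_k$, the first $k$ answers equal those obtained for $(\omega,\zeta_j)$, for some $j$. Since $\zeta_j$ is a dyadic rational, only countably many lists of answers arise in this way. They lead to countably many next queries. Add the exceptional numbers of these queries to $N_k$ to obtain $N_{k+1}$. Proposition 2 gives the claim for $k+1$.

For each seed, the conclusion of the proposition therefore holds outside a countable set of values of $\zeta$. Fubini's theorem completes the proof. □

For the positive part of Theorem 1 we need a standard property of Tikhonov regularization. We write $d_{\mathrm H}$ for the Hausdorff distance.

**Proposition 4** *Let $D$ and $D_k$ be nonempty compact convex sets with $d_{\mathrm H}(D_k,D)=O(\epsilon_k)$, where $0<\epsilon_k\to0$. Then the minimizer $t^k$ of $f+\sqrt{\epsilon_k}\|\cdot\|^2$ over $D_k$ converges to the least-norm minimizer $\bar t$ of $f$ over $D$.*

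**Proof** The function $f$ is Lipschitz on bounded sets. Comparing with nearest points in $D$ and $D_k$ gives

$$
f(t^k)\ge f(\bar t)-O(\epsilon_k),\qquad
f(t^k)+\sqrt{\epsilon_k}\|t^k\|^2\le f(\bar t)+\sqrt{\epsilon_k}\|\bar t\|^2+O(\epsilon_k).
$$

Thus every limit point of the bounded sequence $\{t^k\}$ minimizes $f$ over $D$ and has norm at most $\|\bar t\|$. It therefore equals $\bar t$. □

## 5 Proofs of Theorems 1–3

For rational numbers $\sigma\in[-1,1]$, $w_0\in[0,1)$ and $\eta\in(0,\frac14]$, the two functions

$$
\tfrac12\big(w-w_0-3\eta\pm\eta(s-\sigma)\big) \tag{6}
$$

are cuts. They are strictly negative on $B\cap\{w\le w_0\}$, and together they impose

$$
w\le w_0+\eta\,(3-|s-\sigma|). \tag{7}
$$

**Proof of Theorem 2** Fix one of the algorithms. For a rational $\sigma\in[-1,1]$, let $x_\sigma\triangleq\iota_\zeta(\sigma,0)\in\Gamma$. For an integer $q\ge1$, define

$$
\mathcal E_{\sigma,q}(\omega)\triangleq\{\exists k\ge q:\ \|x^k(\omega)-x_\sigma\|<1/q\},
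$$

$$
U_{\sigma,q}\triangleq\{\omega\in\Omega:\ \mathbb P(\mathcal E_{\sigma,q}(\omega))>1-1/q\}.
$$

The set $U_{\sigma,q}$ is open by Proposition 3 and Fatou's lemma.

To see that it is dense, take any finite list of cuts. For small $\eta$, they are all negative at $(\sigma,3\eta)$. Append the cuts (6) with $w_0=0$, and then the constant cut $-1$ forever. The resulting sequence $\omega$ satisfies $(\sigma,3\eta)\in P_\omega$. If $\iota_\zeta(s,w)$ is a solution, then (3) and (7) give

$$
-rc_0\eta\,(3-|s-\sigma|)\le F_\zeta(s,w)\le F_\zeta(\sigma,3\eta)\le-3rc_0\eta+9Lr^2\eta^2 .
$$

Hence $|s-\sigma|\le9Lr\eta/c_0$ and $0\le w\le3\eta$. For small $\eta$, all solutions are therefore within $1/(2q)$ of $x_\sigma$, uniformly in $\zeta$. Consistency gives $\mathbb P(\mathcal E_{\sigma,q}(\omega))=1$, which proves density.

For each $q$, the set of sequences that contain the cut $w-1/q$ is also open and dense. By Baire's theorem, some $\omega$ belongs to all these sets and to all the sets $U_{\sigma,q}$, for all the algorithms under consideration. For this $\omega$ we have $P_\omega=K_0$, so $S=S^\star=\Gamma$.

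For fixed $\sigma$, the events $\mathcal E_{\sigma,q}(\omega)$ decrease with $q$, and their probabilities tend to one. Thus they all have probability one. Almost surely, every $x_\sigma$ is a limit point, and hence so is every point of $\Gamma$. Consistency excludes other limit points. By Fubini's theorem, we can fix one value of $\zeta$ for which this holds almost surely for each of the algorithms. □

**Proof of Theorem 3** Choose the flat segment of Section 4 parallel to $e$. By (2) and (3), $F_\zeta$ depends only on $w$ and is strictly decreasing in $w$ on $B$. The solutions therefore correspond to the points of $P_\omega$ with largest $w$.

Let $W(\omega)$ be the event that $\{x^k(\omega)\}$ converges to a solution. We construct many sequences $\omega$ for which these events are almost disjoint.

*Step 1: cells.* Let $K$ be a compact set with $K_0\subseteq K\subseteq B$. Assume that its points with largest $w$ form a set $J\times\{w_0\}$, where $J$ is a nondegenerate interval and $w_0<1$ is rational. Let $\pi$ be a finite list of cuts that are negative on $K$. The *cell* $\Omega(\pi,K)$ consists of the sequences that begin with $\pi$ and all of whose cuts are negative on $K$. It is a nonempty closed subset of $\Omega$. The space $\Omega$ itself is the cell $\Omega(\emptyset,K_0)$.

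Let $\sigma$ and $\delta>0$ be rational, with $[\sigma-\delta,\sigma+\delta]\subseteq J$. We claim that $\Omega(\pi,K)$ contains a cell on which every solution satisfies $|s-\sigma|\le\delta$.

To see this, append the cuts (6) to $\pi$, obtaining $\pi'$. Put

$$
w_0'=w_0+\eta(3-\delta),\qquad K'=K\cup\big([\sigma-\tfrac\delta2,\sigma+\tfrac\delta2]\times\{w_0'\}\big).
$$

The two new cuts are negative on $K'$. For small $\eta$, so are the cuts of $\pi$, and $w_0'<1$. Thus $\Omega(\pi',K')$ is a cell contained in $\Omega(\pi,K)$. For each of its elements, $K'\subseteq P_\omega$. Every solution therefore has $w\ge w_0'$, and (7) gives $|s-\sigma|\le\delta$.

*Step 2: almost disjoint events.* We show that for every cell $\Omega(\pi,K)$ and every $\beta>0$, there are an element $\omega^\circ$ of the cell and a subcell such that

$$
\mathbb P\big(W(\omega^\circ)\cap W(\omega)\big)\le4\beta\qquad\text{for all $\omega$ in the subcell.} \tag{8}
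$$

Let $s^k(\omega)$ be the $s$-coordinate of $x^k(\omega)$, projected onto $[-1,1]$. Put

$$
V_k(\omega)\triangleq\sup_{l\ge k}|s^l(\omega)-s^k(\omega)|\in[0,2].
$$

If $\omega^i\to\omega$, Proposition 3 gives $\liminf_iV_k(\omega^i)\ge V_k(\omega)$ almost surely. Hence $\omega\mapsto\mathbb EV_k(\omega)$ is lower semicontinuous.

A real-valued lower semicontinuous function on a completely metrizable space is continuous at all points of a dense $G_\delta$ set, see e.g. [15, Section 24]. We can therefore choose $\omega^\circ$ in the cell at which the restrictions of all the functions $\mathbb EV_k$ to the cell are continuous.

Let $\omega^i\to\omega^\circ$ within the cell. Dominated convergence gives $\mathbb E\,(V_k(\omega^\circ)-V_k(\omega^i))_+\to0$. Since the expectations also converge, we obtain

$$
\mathbb E\,|V_k(\omega^i)-V_k(\omega^\circ)|\to0\qquad\text{for each }k. \tag{9}
$$

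On $W(\omega^\circ)$, let $s^\infty$ be the limit of $s^k(\omega^\circ)$. Choose more than $1/\beta$ disjoint closed intervals in $J$, with rational centers and a common rational radius $4\delta$. The center $\sigma$ of one of them satisfies

$$
\mathbb P\big(W(\omega^\circ)\cap\{|s^\infty-\sigma|\le4\delta\}\big)\le\beta. \tag{10}
$$

Since $V_k(\omega^\circ)\to0$ on $W(\omega^\circ)$, we can fix $k$ such that

$$
\mathbb P\big(W(\omega^\circ)\cap\{V_k(\omega^\circ)>\delta\}\big)\le\beta. \tag{11}
$$

By Proposition 3 and (9), there is an initial part $\pi^\circ$ of $\omega^\circ$, extending $\pi$, such that every $\omega\in\Omega(\pi^\circ,K)$ satisfies

$$
\mathbb P\big(s^k(\omega)\ne s^k(\omega^\circ)\big)\le\beta,\qquad
\mathbb P\big(V_k(\omega)>V_k(\omega^\circ)+\delta\big)\le\beta. \tag{12}
$$

Apply Step 1 to $\Omega(\pi^\circ,K)$, $\sigma$ and $\delta$, and let $\omega$ belong to the resulting subcell. Consider an outcome in $W(\omega^\circ)\cap W(\omega)$ that lies outside the three events in (11) and (12). For this outcome,

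$$
|s^\infty-\sigma|\le V_k(\omega^\circ)+V_k(\omega)+\big|\lim_ls^l(\omega)-\sigma\big|\le\delta+2\delta+\delta .
$$

So the outcome lies in the event in (10). This proves (8).

*Step 3: conclusion.* Fix an integer $T>3/\varepsilon$. Apply Step 2 repeatedly with $\beta=T^{-2}$, starting from $\Omega$ and passing each time to the subcell. We obtain $\omega^1,\dots,\omega^T$ with

$$
\mathbb P\big(W(\omega^i)\cap W(\omega^j)\big)\le4T^{-2}\qquad(i<j).
$$

Bonferroni's inequality gives

$$
\sum_{i=1}^T\mathbb P(W(\omega^i))\le1+\binom T2\,4T^{-2}\le3 .
$$

Hence $\mathbb P(W(\omega^i))<\varepsilon$ for some $i$. By Fubini's theorem, the same bound holds for some fixed value of $\zeta$. □

**Proof of Theorem 1** Statement 1 implies statement 2, since a projection is a query of type (Q1). A convergent algorithm is consistent, so Theorem 2 shows that statement 2 implies statement 3.

It remains to construct an algorithm when the triple is not critical. If $A=0$, the gradient projection method with stepsize $1/L$ converges to a solution, see [2].

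In the other cases we use outer approximations in the manner of Kelley [16]. Fix a dense sequence $\{v^i\}$ in $H$. Query the projections $\mathscr P_X[v^i]$ and put

$$
S_k\triangleq\big\{x\in H:\ (v^i-\mathscr P_X[v^i])^T(x-\mathscr P_X[v^i])\le0,\ \ i\le k\big\}.
$$

These closed convex sets decrease and contain $S$. A point of $H\setminus X$ is cut off by any sufficiently close $v^i$, so their intersection is $S$.

For $\epsilon>0$, the compact sets $S_k\cap\{x:\operatorname{dist}(x,S)=\epsilon\}$ decrease and have empty intersection. They are therefore eventually empty. By convexity, $S_k$ is eventually bounded and $d_{\mathrm H}(S_k,S)\to0$. The algorithm outputs arbitrary points until $S_k$ becomes bounded. Let $R$ be the largest norm of a point in the first bounded $S_k$.

*Case 1: there is no flat segment.* Output the least-norm minimizer $x^k$ of $f$ over $S_k$. Since $f(x^k)\le f^\star$, every limit point is a solution. This suffices if the solution is unique.

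Otherwise $f$ is constant on a nondegenerate segment of $S^\star$. This segment is not flat, so $f^\star=\inf_Hf$. Every solution then minimizes $f$ over $S_k$. Thus $\|x^k\|$ is at most the norm of the least-norm solution, and $\{x^k\}$ converges to that solution.

*Case 2: $\dim H\le2$.* Let $I_k$ be the convex hull of the points $v^i$, $i\le k$, that belong to $X$. The algorithm uses one of two rules.

If $I_k$ has nonempty interior in $H$, put $\epsilon_k=d_{\mathrm H}(I_k,S_k)+1/k$. Output the minimizer of $f+\sqrt{\epsilon_k}\|\cdot\|^2$ over $S_k$.

Otherwise choose $a^k,b^k\in S_k$ at maximal distance from each other. If they coincide, output $a^k$. If not, let $\Lambda_k$ be the line through them, and put

$$
\epsilon_k=\max_{x\in S_k}\operatorname{dist}(x,\Lambda_k)+\frac1k,\qquad
D_k=\{x\in\Lambda_k:\|x-\mathscr P_{\Lambda_k}[0]\|\le R\}.
$$

Let $t^k$ minimize $f+\sqrt{\epsilon_k}\|\cdot\|^2$ over $D_k$, and output $\mathscr P_{[a^k,b^k]}[t^k]$.

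Suppose that $S$ has nonempty interior in $H$. Then the first rule is eventually used, $I_k\subseteq S\subseteq S_k$, and $\epsilon_k\to0$. Proposition 4 gives convergence to a solution. If $S$ is a single point, convergence follows from $x^k\in S_k$.

The remaining possibility is that $\dim H=2$ and $S=[\bar a,\bar b]$ with $\bar a\ne\bar b$. The second rule is then always used. Since $d_{\mathrm H}(S_k,S)\to0$ and $\|a^k-b^k\|\ge\|\bar a-\bar b\|$, the segments $[a^k,b^k]$ converge to $S$. In particular, $\epsilon_k\to0$.

Define $D$ from the line through $\bar a,\bar b$ in the same way as $D_k$ is defined from $\Lambda_k$. Then $S\subseteq D$. The line $\Lambda_k$ passes within $\epsilon_k$ of both $\bar a$ and $\bar b$. The unit direction and the least-norm point of a line depend smoothly on two distinct points of the line, so $d_{\mathrm H}(D_k,D)=O(\epsilon_k)$.

By Proposition 4, $t^k$ converges to a minimizer $\bar t$ of $f$ over $D$. Hence $x^k\to\mathscr P_S[\bar t]$. For every $x\in S$, this limit lies between $\bar t$ and $x$. Convexity gives $f(\mathscr P_S[\bar t])\le f(x)$, so the limit is a solution. □

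The algorithms in this last proof may solve expensive auxiliary problems. Their purpose is to show that the definition of a critical triple is exact.

## 6 A distributed algorithm that is always consistent

For critical triples, convergence on all instances is impossible, but consistency is not. Algorithm 1 is the single-step method of [11] with the cap on the penalty parameter replaced by linear growth. Its analysis adapts the slow control arguments of Cabot [10] and Solodov [22], and we claim no novelty for the technique.

**Algorithm 1:** Single-step augmented Lagrangian method with unbounded penalty

> **Data:** $x^0\in X$, $\rho_0>0$, $\delta>0$, $\widehat\mu\ge0$.
>
> For $k=0,1,\dots$
>
> 1. Set $\rho_k=\rho_0+\delta k$ and $\alpha_k=1/(L+\rho_k\|A\|^2)$.
> 2. Choose $\mu^k\in[-\widehat\mu,\widehat\mu]^m$ by any rule based on the past.
> 3. Set $x^{k+1}=\mathscr P_X[x^k-\alpha_k\nabla_x\mathscr L_{\rho_k}(x^k,\mu^k)]$.

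If $X=\prod_{\nu=1}^NX_\nu$, step 3 splits into $N$ projections. Process $\nu$ needs $h(x^k)$, $\mu^k$, its columns of $A$ and its block of $\nabla f(x^k)$. The communication is therefore the same as in [11, Section 6].

**Proposition 5** *Let $A\ne0$. Algorithm 1 is consistent on every instance. It is convergent on every instance for which there are $C>0$ and $\gamma\in(0,1]$ such that*

$$
f(x)\ge f^\star-C\|h(x)\|^\gamma\qquad\forall x\in X. \tag{13}
$$

**Proof** The function $\psi_k\triangleq\mathscr L_{\rho_k}(\cdot,\mu^k)$ is convex, and its gradient is $1/\alpha_k$-Lipschitz. The descent lemma, convexity and the projection inequality give, for every $x^\star\in S^\star$,

$$
\|x^{k+1}-x^\star\|^2\le\|x^k-x^\star\|^2-2\alpha_k\big(\psi_k(x^{k+1})-f^\star\big). \tag{14}
$$

By Young's inequality,

$$
\psi_k(x)\ge f(x)+\frac{\rho_k}4\|h(x)\|^2-\frac{m\widehat\mu^2}{\rho_k}. \tag{15}
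$$

Fix $\epsilon>0$. There is $\kappa>0$ such that, for all large $k$, we have $\psi_k(x)\ge f^\star+\kappa$ whenever $x\in X$ and $\operatorname{dist}(x,S^\star)\ge\epsilon$. Otherwise (15) and compactness would give a solution at distance at least $\epsilon$ from $S^\star$.

Put $d_k=\operatorname{dist}(x^k,S^\star)$. For large $k$, (14) yields

$$
d_{k+1}^2\le\max\{\epsilon^2,\ d_k^2-2\kappa\alpha_k\}.
$$

Since $\sum_k\alpha_k=\infty$, we have $d_k\le\epsilon$ from some index on. This proves consistency.

Under (13), minimizing over the value of $\|h\|$ in (15) gives $\psi_k\ge f^\star-O(\rho_k^{-\gamma/(2-\gamma)})$ on $X$. The possible increases in (14) are therefore summable. Hence $\|x^k-x^\star\|$ converges for every $x^\star\in S^\star$. Taking for $x^\star$ a limit point of $\{x^k\}$ completes the proof. □

Condition (13) holds with $\gamma=1$ when a multiplier exists, whatever its size relative to $\widehat\mu$. It also holds when $X$ is semialgebraic. In that case the Łojasiewicz inequality [5, Corollary 2.6.7] bounds $\operatorname{dist}(x,S)$ on $X$ by a constant times a positive power of $\|h(x)\|$, and $f$ is Lipschitz on $X$.

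For every critical triple, Theorem 2 applies to Algorithm 1. Thus, for each choice of its parameters and of its multiplier rule, there is a smooth instance on which its iterates accumulate at all points of a segment. The same holds for the safeguarded augmented Lagrangian method [4] with exact subproblems and $\rho_k\to\infty$, which is consistent by (15) and the inequality $\min_X\psi_k\le f^\star$.

## 7 Conclusions and directions for future research

We have characterized the objective functions and linear coupling constraints for which one oracle algorithm converges on every compact convex instance. In the critical case, a guarantee on limit points is attainable with one distributed gradient projection step per iteration. It cannot be strengthened to convergence of the sequence, even with exact subproblems, unlimited memory and randomization. Some additional hypothesis, such as uniqueness, existence of a multiplier or an error bound, is therefore needed in any convergence theorem for these algorithms.

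Our classification lets $X$ range over all compact convex sets. When the partition into blocks is prescribed, the answer can change. For example, scalar blocks make $X$ a box, so multipliers exist. The classification for other fixed partitions, and its counterpart for weak convergence in Hilbert spaces, remain open.

## A Simple bilevel problems

Let $f:\mathbb R^d\to\mathbb R$ be a known convex function with Lipschitz gradient. Consider the problem

$$
\text{minimize } f(x)\quad\text{s.t.}\quad x\in S\triangleq\arg\min g, \tag{16}
$$

where the instance $g$ is convex, coercive and $C^\infty$. An algorithm may ask for the value and all derivatives of $g$ at a point. It may also ask for the minimizer of $g+\varphi$, for any strongly convex $\varphi:\mathbb R^d\to\mathbb R$. These queries cover gradient and proximal steps on $g+\epsilon f$, as used in [10,17,22].

**Corollary 1** *Call $f$ critical if $d\ge3$ and $f$ is constant and larger than $\inf f$ on some nondegenerate segment. An algorithm that is convergent on every instance of (16) exists if and only if $f$ is not critical. In that case it can be deterministic and use only gradients of $g$.*

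*If $f$ is critical, the conclusion of Theorem 2 holds for any countable family of algorithms that are consistent on every instance of (16). If, in addition, $f$ is invariant along a nonzero direction, the conclusion of Theorem 3 holds for every algorithm.*

**Proof** Let $f$ be critical. Identify $\mathbb R^d$ with a hyperplane $H$ of $\mathbb R^{d+1}$, and extend $f$ so that it is constant in the normal direction. Apply the construction of Section 4, and let $g$ be the restriction of $\theta\circ p$ to $H$. This function is convex and $C^\infty$. Its set of minimizers is the compact set $\iota_\zeta(P_\omega)$, so it is coercive.

We check Proposition 2 for the new queries. Derivatives of $g$ are covered by (Q3). Let $x$ minimize $g+\varphi$. If $p(x)>0$, agreement up to a large $j$ leaves $g$ unchanged near $x$, and hence leaves the answer unchanged.

If $p(x)=0$, then $\nabla g(x)=0$. Thus $x$ is the unique minimizer of $\varphi$ and is determined by the query. If $x\in\Gamma$, it is the answer for every pair. Otherwise $\zeta$ equals the ratio $z/w$ at $x$, which we declare exceptional. Proposition 3 and the proofs of Theorems 2 and 3 now apply without change.

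If $f$ is not critical, take a dense sequence $\{v^i\}$ in $\mathbb R^d$ and put

$$
S_k=\{x:\nabla g(v^i)^T(x-v^i)\le0,\ i\le k\}.
$$

These sets contain $S$. For $x\notin S$, choose $v\notin S$ strictly between $x$ and a point of $S$. Convexity gives $\nabla g(v)^T(x-v)>0$, and the same inequality holds at any sufficiently close $v^i$. Hence $\bigcap_kS_k=S$. Moreover, $v^i\in S$ exactly when $\nabla g(v^i)=0$. Cases 1 and 2 in the proof of Theorem 1 use no other information about $S$, so they give the required algorithm. □
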